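# THE LAST-ITERATE EXPONENT OF A PARALLEL GAUSS-SEIDEL METHOD FOR SEPARABLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The parallel Gauss-Seidel method of Yang, Wang and Xu corrects each sweep by an adaptive step. We study its last iterate for a relaxation factor $\gamma\in(0,2)$ under their hypotheses: a saddle point exists, and the correction matrix has a positive definite symmetric part. We prove a dimension-free $O(N^{-p})$ bound for the squared residual. The exponent depends only on $\gamma$ and on a balanced condition number $\kappa$, which stays bounded as the proximal terms grow. We also construct linear programs, of dimension growing with $N$, that match this exponent asymptotically. The worst-case exponent is therefore $\ln(2/\gamma)/(\ln\kappa+O(\ln\ln\kappa))$ as $\kappa\to\infty$.

## 1. Introduction.

Our subject is the convex program

$$
\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i\Big\},\tag{1}
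$$

with closed proper convex functions $\theta_i$ and closed convex sets $X_i\subseteq\mathbb R^{n_i}$. Put $A=(A_1,\dots,A_m)$, and let $\theta(x)$ equal $\sum_i\theta_i(x_i)$ on $\prod_iX_i$ and $+\infty$ elsewhere. The Lagrangian is

$$
\mathcal L(x,\lambda)=\theta(x)-\lambda^T(Ax-b).
$$

The alternating direction method of multipliers (ADMM) adds the penalty $\frac\beta2\|Ax-b\|^2$, minimizes over one block at a time, and then updates $\lambda$. For $m\ge3$ it may diverge [2].

One remedy is to treat the sweep as a prediction and to correct it. Yang, Wang and Xu [10] sweep sequentially within pairs of blocks and in parallel across pairs. From the iterate $\omega^k$ and its predictor $\tilde\omega^k$ they form the residual $v^k=G(\omega^k-\tilde\omega^k)$, where $G=\operatorname{diag}(P,\beta^{-1}I)$ is a fixed matrix. They then move along $-v^k$ with the adaptive step of the projection and contraction methods [4, 8]. Their main theorem asserts convergence when $G+G^T\succ0$, without a rate.

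For methods of this type, $O(1/N)$ bounds are known for the gap at an averaged point [1, 7] and for the smallest squared residual among the first $N$ [7]. Nonergodic rates are known for other schemes, such as the proximal Jacobian ADMM [3] and accelerated prediction-correction methods [12]. The closest result for the adaptive correction is due to Latafat and Patrinos [5]. In our setting it shows that $\|v^k\|$ is nonincreasing and $\|v^N\|^2=o(1/N)$, provided that $\gamma\operatorname{cond}(S)\le2$. Here $S$ is the symmetric part of $G^{-1}$ and $\gamma$ is the relaxation factor. For fixed $\gamma$ and $\beta$, this condition fails once the proximal terms are large.

We determine how the last-iterate exponent behaves far outside that range. Let the eigenvalues of the symmetric part of $P^{-1}$ lie in $[\mu,\nu]\subset(0,\infty)$, and define

$$
\kappa=\frac{\nu+\beta}{\mu+\beta}.\tag{2}
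$$

Theorem 3.5 gives $\|v^N\|^2=O(N^{-p})$ for every $\gamma\in(0,2)$, with an explicit $p=p(\gamma,\kappa)>0$. Theorem 4.3 gives a lower bound for the same algorithm. Together they show that the best dimension-free exponent $p^*$ satisfies

$$
\frac{\ln(2/\gamma)}{\ln\kappa+4\ln\ln\kappa}\le p^*\le\frac{\ln(2/\gamma)}{\ln\kappa-4\ln\ln\kappa}\qquad\text{for }\kappa\ge\kappa_0(\gamma).\tag{3}
$$

The exponent is thus governed by $\kappa$, which can be arbitrarily smaller than $\operatorname{cond}(S)$. This is a consequence of convexity, and it fails for general monotone inclusions (Remark 3).

## 2. Notations and preliminaries.

We use the Euclidean norm and write $\|v\|_S^2=\langle v,Sv\rangle$. For $\omega=(x,\lambda)$, let $\Pi_1\omega=(x,0)$, $\Pi_2\omega=(0,\lambda)$ and

$$
T(\omega)=(\partial\theta(x)-A^T\lambda)\times\{Ax-b\}.
$$

**Assumption 1.** The set $\mathcal W^*=T^{-1}(0)$ of saddle points is nonempty.

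If $v\in T(\omega)$ and $v'\in T(\omega')$, then

$$
\mathcal L(\omega)-\mathcal L(\omega')\le\langle\Pi_1v-\Pi_2v',\,\omega-\omega'\rangle.\tag{4}
$$

Indeed, $\mathcal L(x',\lambda)$ equals $\mathcal L(\omega')-\langle\Pi_2v',\omega-\omega'\rangle$, and by convexity it is at least $\mathcal L(\omega)-\langle\Pi_1v,\omega-\omega'\rangle$. Adding (4) to the same inequality with the points exchanged shows that $T$ is monotone.

For a finitely supported probability distribution $\pi$ on the indices and vector sequences $f,g$, let $\mathbb E_\pi f=\sum_j\pi_jf_j$ and

$$
\operatorname{Cov}_\pi(f,g)=\mathbb E_\pi\langle f,g\rangle-\langle\mathbb E_\pi f,\mathbb E_\pi g\rangle=\frac12\sum_{i,j}\pi_i\pi_j\langle f_i-f_j,g_i-g_j\rangle.
$$

If $\pi^+=(1-t)\pi+t\mathbf 1_k$, where $\mathbf 1_k$ is the unit mass at $k$, expansion gives

$$
\operatorname{Cov}_{\pi^+}(f,g)=(1-t)\big(\operatorname{Cov}_\pi(f,g)+t\langle f_k-\mathbb E_\pi f,\,g_k-\mathbb E_\pi g\rangle\big).\tag{5}
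$$

## 3. Algorithm and Main Results.

We recall the method and then prove the upper bound.

### 3.1. The algorithm.

Let $D_i=\{i-1\}$ for even $i$ and $D_i=\emptyset$ for odd $i$. Given $\beta>0$ and symmetric matrices $Q_i\succ0$, define $G=\operatorname{diag}(P,\beta^{-1}I)$ by

$$
P_{ii}=Q_i,\qquad P_{ij}=0\ \ (j\in D_i),\qquad P_{ij}=-\beta A_i^TA_j\ \ \text{otherwise}.
$$

**Assumption 2.** $G+G^T\succ0$.

Then $S=\frac12(G^{-1}+G^{-T})=\operatorname{diag}(S_x,\beta I)$ is positive definite. We fix $0<\mu\le\nu$ with $\mu I\preceq S_x\preceq\nu I$ and define $\kappa$ by (2).

**Algorithm 1.**

*Step 1.* Choose $\omega^0=(x^0,\lambda^0)$ and $\gamma\in(0,2)$. Repeat Steps 2–4 for $k=0,1,\dots$.

*Step 2 (Prediction).* Let $\tilde x_i^k$ minimize over $X_i$ the function

$$
\theta_i(x_i)-\langle\lambda^k,A_ix_i\rangle+\frac\beta2\Big\|A_ix_i+\sum_{j\in D_i}A_j\tilde x_j^k+\sum_{j\notin D_i\cup\{i\}}A_jx_j^k-b\Big\|^2+\frac12\|x_i-x_i^k\|_{Q_i}^2,
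$$

and set $\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-b)$.

*Step 3.* Put $v^k=G(\omega^k-\tilde\omega^k)$, and stop if $v^k=0$.

*Step 4 (Correction).* Set

$$
\omega^{k+1}=\omega^k-\alpha_kv^k,\qquad \alpha_k=\gamma\frac{\langle\omega^k-\tilde\omega^k,v^k\rangle}{\|v^k\|^2}=\gamma\frac{\|v^k\|_S^2}{\|v^k\|^2}.\tag{6}
$$

All steps lie between $\underline\alpha=\gamma\min\{\mu,\beta\}$ and $\bar\alpha=\gamma\max\{\nu,\beta\}$.

**Remark 1.** Read literally, the step in [10] has numerator $\|\omega^k-\tilde\omega^k\|^2_{G+G^T}$, which means $\gamma=2$. The contraction inequality stated there is the one for $\gamma=1$. The value $2$ must be excluded. For $\theta=0$, $A=I$, $b=0$, $Q_i=I$ and $\beta=1$, it gives the orthogonal iteration matrix $(I-T)(I+T)^{-1}$, while $\mathcal W^*=\{0\}$.

### 3.2. Convergence Analysis.

Assumptions 1 and 2 are in force. We suppose that the algorithm does not stop, since by the next lemma it can stop only at a saddle point.

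**Lemma 3.1** (cf. [10]). *We have $v^k\in T(\tilde\omega^k)$, and for every $\omega^*\in\mathcal W^*$,*

$$
\|\omega^{k+1}-\omega^*\|^2\le\|\omega^k-\omega^*\|^2-(2-\gamma)\alpha_k\|v^k\|_S^2.\tag{7}
$$

*Proof.* After substituting $\tilde\lambda^k$, the optimality conditions of Step 2 read $P(x^k-\tilde x^k)\in\partial\theta(\tilde x^k)-A^T\tilde\lambda^k$. Also $\beta^{-1}(\lambda^k-\tilde\lambda^k)=A\tilde x^k-b$. This is the inclusion. Monotonicity gives $\langle v^k,\omega^k-\omega^*\rangle\ge\|v^k\|_S^2$, and (7) follows from (6). ∎

Define

$$
p=p(\gamma,\kappa)=\max_{0<\delta\le1/2}\frac{\ln(2/\gamma)-4\delta}{\ln\big(2\kappa/(\gamma\delta^3)\big)}.\tag{8}
$$

The quotient is positive for small $\delta$ and tends to zero with $\delta$. Hence the maximum is attained and positive. Fix a maximizer $\delta$. In this section, $C$ denotes constants depending only on $\gamma,\mu,\nu,\beta$ and an upper bound for $\|G^{-1}\|$.

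Fix $N$ and measure time backwards from it:

$$
\tau_k=\sum_{j=k}^N\alpha_j,\qquad J(\tau)=\{0\le k\le N:\tau_k\le\tau\},\qquad E(\tau)=\sum_{k\in J(\tau)}\alpha_k\|v^k\|_S^2.
$$

For an index set $J$ write $|J|=\sum_{k\in J}\alpha_k$. Then $\tau-\bar\alpha\le|J(\tau)|\le\tau$ for $0\le\tau\le\tau_0$.

We will show that $E$ loses a fixed fraction when the window shrinks by a fixed factor, as in Widman's hole-filling argument [9]. The tool is an exponentially weighted average of the past. Such weights are familiar from Zames–Falb multipliers [11], and the covariance $\varepsilon_k$ below is the error term of ergodic analyses such as [7].

Let $M\le\tau_0$ be large. The relations used below are homogeneous, of degree one in the vectors and two in the values of $\mathcal L$. We may therefore normalize $E(M)=1$. There is then an index $k_0\in J(M)\setminus J(3M/4)$ with $\|v^{k_0}\|_S^2\le5/M$. For a parameter $\eta>0$ put

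$$
h=\eta\sqrt M,\qquad t_k=\alpha_k/h,\qquad \pi^{k_0}=\mathbf 1_{k_0},\qquad \pi^{k+1}=(1-t_k)\pi^k+t_k\mathbf 1_k.
$$

We take $M$ so large that $t_k\le1/2$. Until the end of Lemma 3.4, $O(\cdot)$ and $o(1)$ refer to $M\to\infty$. They may depend on $\eta$ and on the parameters allowed in $C$, and on nothing else.

For $k_0\le k\le N+1$ define

$$
w_k=\mathbb E_{\pi^k}v,\qquad u_k=\omega^k-\mathbb E_{\pi^k}\omega,\qquad y_k=\mathbb E_{\pi^k}\tilde\omega=\omega^k-u_k-G^{-1}w_k,
$$

$$
z_k=u_k+hw_k,\qquad \varepsilon_k=\operatorname{Cov}_{\pi^k}(v,\tilde\omega),\qquad \Phi_k=\tfrac12\|u_k\|^2+h\varepsilon_k.
$$

Monotonicity gives $\varepsilon_k\ge0$. For $k\le N$ put

$$
d_k=\tilde\omega^k-y_k=u_k-G^{-1}(v^k-w_k).
$$

Unmarked sums run over $k_0\le k\le N$.

**Lemma 3.2.** *We have $z_{k+1}=(1-t_k)z_k$ and*

$$
\Phi_{k+1}+\alpha_k\varepsilon_k+\alpha_k(1-t_k)\|v^k-w_k\|_S^2\le\Phi_k+\frac\gamma2\alpha_k\|v^k\|_S^2+t_k\|u_k\|\|z_k\|.\tag{9}
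$$

*Moreover, $u_k$, $z_k$, $hw_k$, $\Phi_k$ and $\sum\alpha_k\varepsilon_k$ are $O(1)$.*

*Proof.* The recursions $u_{k+1}=(1-t_k)u_k-\alpha_kv^k$ and $w_{k+1}=(1-t_k)w_k+t_kv^k$ give the one for $z_k$. Omitting the index $k$ on the right and using (5), we have

$$
\tfrac12\|u_{k+1}\|^2=\tfrac12(1-t)^2\|u\|^2-\alpha(1-t)\langle u,v\rangle+\tfrac12\alpha^2\|v\|^2,
$$

$$
h\varepsilon_{k+1}=(h-\alpha)\varepsilon+\alpha(1-t)\big(\langle u,v-w\rangle-\|v-w\|_S^2\big).
$$

Add these identities and substitute $\alpha w=t(z-u)$. The terms containing $u$ reduce to

$$
\tfrac12(1-t^2)\|u\|^2-t(1-t)\langle u,z\rangle.
$$

Since $\alpha\|v\|^2=\gamma\|v\|_S^2$, this proves (9).

Next, $\Phi_{k_0}=0$ and $\sum t_k\|z_k\|\le\|z_{k_0}\|=h\|v^{k_0}\|=O(1)$. With $U=\max_k\|u_k\|$, summation of (9) gives $U^2/2\le\gamma/2+U\|z_{k_0}\|$. Hence $U=O(1)$. The other bounds follow from (9) and $hw_k=z_k-u_k$. ∎

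The next lemma uses (4) in full. It shows that the primal and dual parts of $w_k$ carry nearly equal energy, and this is the origin of $\kappa$.

**Lemma 3.3.** *For every interval $J\subseteq\{k_0,\dots,N\}$,*

$$
\frac{\mu+\beta}2\sum_J\alpha_k\|w_k\|^2-\Delta\le\sum_J\alpha_k\|w_k\|_S^2\le\frac{\nu+\beta}2\sum_J\alpha_k\|w_k\|^2+\Delta,
$$

*where $\Delta=C|J|/M+O(h^{-1/2})$ and $C$ does not depend on $\eta$.*

*Proof.* Write $J=\{a,\dots,a'-1\}$. For $i=1,2$ put

$$
m_k^i=\langle\Pi_i(v^k-w_k),d_k\rangle,\qquad c_k^i=\operatorname{Cov}_{\pi^k}(\Pi_iv,\tilde\omega).
$$

We have $d_k=-hw_k+e_k$ with $e_k=z_k-G^{-1}(v^k-w_k)$. By Lemma 3.2 and $E(M)=1$,

$$
d_k=O(1),\qquad \sum t_k\|e_k\|^2=O(1),\qquad \sum t_k\big(\|v^k\|^2+\|w_k\|^2\big)=O(h^{-1}).
$$

The Cauchy–Schwarz inequality therefore gives

$$
\sum_Jt_k\langle\Pi_iw_k,d_k\rangle=-\sum_J\alpha_k\|\Pi_iw_k\|^2+O(h^{-1/2}).\tag{10}
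$$

Since $t_k(v^k-w_k)=w_{k+1}-w_k$, it also gives

$$
\begin{aligned}
\sum_Jt_km_k^i&=\frac h2\Big(\|\Pi_iw_a\|^2-\|\Pi_iw_{a'}\|^2+\sum_Jt_k^2\|\Pi_i(v^k-w_k)\|^2\Big)+O(h^{-1/2})\\
&=O(h^{-1/2}).
\end{aligned}\tag{11}
$$

By (5), $c_{k+1}^i=(1-t_k)(c_k^i+t_km_k^i)$, with $c^i_{k_0}=0$. Convexity of the square yields $(c_{k+1}^i)^2\le(c_k^i)^2+t_k(m_k^i)^2$. As $\sum t_k(m_k^i)^2=O(h^{-1})$, we get $c_k^i=O(h^{-1/2})$. Also $\sum t_k^3=O(h^{-1})$, so $\sum t_k^2|m_k^i|=O(h^{-1})$. Consequently

$$
\sum_Jt_kc_k^i=c_a^i-c_{a'}^i+\sum_Jt_k(1-t_k)m_k^i=O(h^{-1/2}).\tag{12}
$$

Let $\bar{\mathcal L}_k=\mathbb E_{\pi^k}\mathcal L(\tilde\omega)$. Apply (4) to $\tilde\omega^k$ and $\tilde\omega^j$ in both orders, and average over $j$ with respect to $\pi^k$:

$$
-m_k^2-c_k^1\le\mathcal L(\tilde\omega^k)-\bar{\mathcal L}_k-\langle(\Pi_1-\Pi_2)w_k,d_k\rangle\le m_k^1+c_k^2.
$$

Multiply by $t_k$ and sum over $J$. Since $t_k(\mathcal L(\tilde\omega^k)-\bar{\mathcal L}_k)=\bar{\mathcal L}_{k+1}-\bar{\mathcal L}_k$, estimates (10)–(12) give

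$$
\sum_J\alpha_k\big(\|\Pi_1w_k\|^2-\|\Pi_2w_k\|^2\big)=\bar{\mathcal L}_a-\bar{\mathcal L}_{a'}+O(h^{-1/2}).\tag{13}
$$

Now mark with a hat the averages built with $\eta=1$ and the same $k_0$, writing $\hat{\mathcal L}_k$ for the average of $\mathcal L$. Averaging (4) with respect to $\pi^k\otimes\hat\pi^k$ gives

$$
\bar{\mathcal L}_k-\hat{\mathcal L}_k\le c_k^1+\hat c_k^2+\langle\Pi_1w_k-\Pi_2\hat w_k,\,y_k-\hat y_k\rangle=O(h^{-1/2}),
$$

because $y_k-\hat y_k=O(1)$. The opposite difference is bounded in the same way. So the left side of (13) differs from its hatted version by $O(h^{-1/2})$. The hatted version has absolute value at most $C|J|/M$, since $\|\hat w_k\|^2\le C/M$ by Lemma 3.2.

Finally,

$$
\|w\|_S^2\le\frac{\nu+\beta}2\|w\|^2+\frac{\nu-\beta}2\big(\|\Pi_1w\|^2-\|\Pi_2w\|^2\big),
$$

and the reverse inequality holds with $\mu$ in place of $\nu$. The lemma follows. ∎

Put $\Lambda=2\kappa/(\gamma\delta^3)>2$ and $q=(1+\delta)^2\sqrt{\gamma/2}$.

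**Lemma 3.4.** *For each $\rho\in(0,1/2]$ there is $M(\rho)$, depending only on $\rho$ and the parameters allowed in $C$, such that*

$$
\sqrt{E(\rho M/\Lambda)}\le q\sqrt{E(\rho M)}+C\sqrt{\rho E(M)}\qquad\text{whenever }M(\rho)\le M\le\tau_0.
$$

*The constant $C$ does not depend on $\rho$.*

*Proof.* Normalize $E(M)=1$ and set $\tau=\rho M$. Choose $\eta^2=\gamma\delta\rho(\mu+\beta)/2$, so that $h^2=\gamma\delta\tau(\mu+\beta)/2$. For $k\in J(\tau)$ we have $\|z_k\|\le\|z_{k_0}\|e^{-M/(4h)}=o(1)$, and thus

$$
\Phi_k=\tfrac12h^2\|w_k\|^2+h\varepsilon_k+o(1).\tag{14}
$$

Summing the inequality $\|w_{k+1}\|_S^2\le(1-t_k)\|w_k\|_S^2+t_k\|v^k\|_S^2$ gives

$$
\sum_{J(\tau)}\alpha_k\|w_k\|_S^2\le E(\tau)+O(h^{-1}).
$$

Average (14) with weights $\alpha_k$ over $J(\tau)\setminus J(\tau/2)$, whose total weight is $\tau/2+O(1)$. The term $h\varepsilon_k$ contributes $O(h/\tau)=o(1)$. By the last display and the lower bound of Lemma 3.3, some index $a$ in this set satisfies

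$$
\Phi_a\le\frac{h^2}\tau\sum_{J(\tau)}\alpha_k\|w_k\|^2+o(1)\le\gamma\delta E(\tau)+C\rho+o(1).
$$

Sum (9) from $a$ onwards, using $\sum_{k\ge a}t_k\|z_k\|\le\|z_a\|=o(1)$ and $t_k=o(1)$. We find that $\max_{k\ge a}\Phi_k$ and $\sum_{k\ge a}\alpha_k\|v^k-w_k\|_S^2$ are both at most

$$
B=\frac\gamma2(1+2\delta)E(\tau)+C\rho+o(1).
$$

All indices in $J(\tau/\Lambda)$ exceed $a$. Hence (14) and the upper bound of Lemma 3.3 give

$$
\sum_{J(\tau/\Lambda)}\alpha_k\|w_k\|_S^2\le\frac{\nu+\beta}2\cdot\frac\tau\Lambda\cdot\frac{2B}{h^2}+C\rho+o(1)=\delta^2B+C\rho+o(1).
$$

By the triangle inequality,

$$
\sqrt{E(\tau/\Lambda)}\le(1+\delta)\sqrt B+\sqrt{C\rho+o(1)}.
$$

Take $M$ so large that the $o(1)$ terms are at most $\rho$, and use $1+2\delta\le(1+\delta)^2$. ∎

**Theorem 3.5.** *Let Assumptions 1 and 2 hold, let $\gamma\in(0,2)$, and let $p$ be given by (8). Then $\{\omega^k\}$ converges to a saddle point. With $R=\operatorname{dist}(\omega^0,\mathcal W^*)$, for every $N\ge0$,*

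$$
\operatorname{dist}^2\big(0,T(\tilde\omega^N)\big)\le\|v^N\|^2\le\frac{CR^2}{(N+1)^p}.\tag{15}
$$

*Here $C$ depends only on $\gamma,\mu,\nu,\beta$ and an upper bound for $\|G^{-1}\|$. In particular, $\|\omega^N-\tilde\omega^N\|$, $\|A\tilde x^N-b\|$ and the objective error at $\tilde x^N$ are $O(N^{-p/2})$.*

*Proof.* By (7), the iterates are bounded and $v^k\to0$. Since $T$ has a closed graph, every cluster point lies in $\mathcal W^*$. Applying (7) to such a point gives convergence.

Let $\rho_j=\Lambda^{-j}/2$ and $s_j=\sqrt{E(\rho_jM)/E(M)}$, so that $s_0\le1$. Given $n$, Lemma 3.4 provides $M_n$ such that

$$
s_{j+1}\le qs_j+C\Lambda^{-j/2}\qquad(0\le j<n,\ \ M_n\le M\le\tau_0).
$$

Because $q^2\Lambda>1$, it follows that $s_n\le Cq^n$ with $C$ independent of $n$. Moreover,

$$
q^2<\frac\gamma2e^{4\delta}=\Lambda^{-p}.
$$

We can therefore fix $n$, depending only on the parameters allowed in $C$, so that

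$$
E(\rho_nM)\le\rho_n^pE(M)\qquad(M_n\le M\le\tau_0).
$$

Enlarge $M_n$ so that $\rho_nM_n\ge\bar\alpha$. Starting from $M=\tau_0$, apply this inequality until the window is shorter than $M_n$. The final window still contains $N$, so

$$
\alpha_N\|v^N\|_S^2\le(M_n/\tau_0)^pE(\tau_0).
$$

This bound is trivially true if $\tau_0<M_n$. Now (15) follows from $\tau_0\ge\underline\alpha(N+1)$ and $E(\tau_0)\le R^2/(2-\gamma)$.

For the last assertion, $\omega^N-\tilde\omega^N=G^{-1}v^N$, and $A\tilde x^N-b$ is the dual part of $v^N$. For $\omega^*\in\mathcal W^*$, the subgradient inequalities at $x^*$ and $\tilde x^N$ give

$$
0\le\theta(\tilde x^N)-\theta(x^*)-\langle\lambda^*,A\tilde x^N-b\rangle\le\langle v^N,\tilde\omega^N-\omega^*\rangle.\qquad∎
$$

**Remark 2.** If $P+P^T\succeq2\beta^{-1}I$, then $\|P^{-1}\|\le\beta$, so we may take $\kappa<2$. The exponent is then at least $p(\gamma,2)$, however large or unevenly scaled the $Q_i$ are, although $C$ still depends on the scaling. The proof never uses the pattern of $P$, so it covers every other grouping of the blocks that satisfies Assumption 2.

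## 4. Worst-case Examples.

We now show that (8) is asymptotically sharp. Fix $\gamma,\mu,\nu,\beta$, with $\kappa$ sufficiently large in terms of $\gamma$.

Multiplying $\theta,A,b,Q_i$ by a positive number and dividing $\beta$ by it changes neither the iterates nor $\kappa$. So we assume $\mu+\beta=2$, and then $\nu+\beta=2\kappa$. Put

$$
\ell=\ln\kappa,\qquad \alpha=\ell+4,\qquad d=\lfloor\kappa\rfloor-1,\qquad r=\frac{\ln(2/\gamma)}{\ell-4\ln\ell}\in(0,1).
$$

A *run* is a sequence produced by Step 2 and the constant-step correction $\omega^{k+1}=\omega^k-\alpha v^k$. Its *surplus* at time $k$ is $\sigma(v^k)$, where

$$
\sigma(v)=\gamma\|v\|_S^2-\alpha\|v\|^2.
$$

Surpluses add under direct sums of problems. By (6), a run with zero surplus and nonzero residuals is a trajectory of Algorithm 1.

### 4.1. Linear equations.

Take one block with $\theta=0$, $b=0$, $Q=S_x^{-1}$ and an invertible symmetric matrix $A$. Then

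$$
\omega^k=Zv^k,\qquad v^{k+1}=(I-\alpha Z^{-1})v^k,\qquad Z=\begin{pmatrix}S_x&A^{-1}\\-A^{-1}&\beta I\end{pmatrix}.\tag{16}
$$

These runs can be rescaled freely. We also allow complex solutions of (16), since their real and imaginary parts form a run on two copies of the problem.

We choose $S_x$ and $A$ using the translation model of a dissipative operator, familiar from scattering theory [6]. Let $\mathcal H\subset L^2(0,\infty)$ be the complex span of

$$
f_j(s)=e^{-(1+2\pi\mathrm ij/\ell)s},\qquad 0\le j<d.
$$

On $\mathcal H$ write $-\partial_s=H+\mathrm iD$ with $H$ and $D$ Hermitian. Integration by parts gives $\langle Hf,f\rangle=|f(0)|^2/2$. Thus $H$ is positive semidefinite of rank one. Its trace is $d$, because each eigenvalue of $-\partial_s$ has real part $1$.

Choose an orthonormal basis that diagonalizes $D$, and adjust its phases so that $H$ is real. For large $\Omega$, set

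$$
S_x=\mu I+2H,\qquad A=(\Omega I+D)^{-1},\qquad \xi=\alpha/\Omega^2.
$$

Since $\mu+2d\le\nu$, we have $\mu I\preceq S_x\preceq\nu I$.

We also need the shifted Fejér kernel

$$
F(t)=\frac1{\ell d}\Big|\sum_{j=0}^{d-1}e^{-2\pi\mathrm ij(t+u_0)/\ell}\Big|^2,\qquad u_0=\ell^2/d.
$$

It has period $\ell$ and integral $1$ over a period.

**Lemma 4.1.** *There are $\xi_0>0$ and vectors $V(\xi,n)$, for integers $n\ge0$, continuous in $\xi\in(0,\xi_0]$, such that*

$$
V(\xi,n)=(I-\alpha Z^{-1})V(\xi,n+1),\qquad \|V(\xi,n)\|^2\le Ce^{-n\xi}.
$$

*For each $u>0$, $\sigma(V(u/n,n))$ converges as $n\to\infty$ to*

$$
g(u)=e^{-\ell u}\Big(\frac\gamma2F(-u)-(\alpha-\gamma)\int_0^\infty e^{-2s}F(s-u)\,ds\Big).
$$

*Proof.* Use the unitary coordinates $v=2^{-1/2}(\psi_++\psi_-,\ \mathrm i\psi_+-\mathrm i\psi_-)$. In them,

$$
Z=\begin{pmatrix}\mathrm i\Omega I+W&Y\\Y&-\mathrm i\Omega I+\overline W\end{pmatrix},\qquad W=I+H+\mathrm iD,\qquad Y=\tfrac12(S_x-\beta I).
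$$

For an eigenvalue $\mathrm i\Omega+\zeta$ with bounded $\zeta$, the second row gives $\psi_-=((2\mathrm i\Omega+\zeta)I-\overline W)^{-1}Y\psi_+$. The first row then becomes a perturbation of $W\psi_+=\zeta\psi_+$ that is analytic in $1/\Omega$.

The eigenvalues $2+2\pi\mathrm ij/\ell$ of $W$ are simple. By the implicit function theorem, $Z$ has eigenpairs, continuous in $\Omega$, of the form

$$
\zeta_j=\mathrm i\Omega+2+2\pi\mathrm ij/\ell+O(\Omega^{-1}),\qquad \phi_j=(f_j,0)+O(\Omega^{-1}).
$$

For $\varrho_j=1-\alpha/\zeta_j$, Taylor expansion gives

$$
\log\varrho_j=\frac{\mathrm i\alpha}\Omega+\xi\Big(\frac\ell2-\frac{2\pi\mathrm ij}\ell+O(\Omega^{-1})\Big).
$$

Define

$$
V(\xi,n)=(\ell d)^{-1/2}\sum_{j=0}^{d-1}e^{-2\pi\mathrm iju_0/\ell}\varrho_j^{-n}\phi_j.
$$

The recursion is clear, and the bound holds for small $\xi_0$ because $\ell>1$. For $\xi=u/n$, the vector $e^{\mathrm in\alpha/\Omega}V(\xi,n)$ tends to $(f,0)$, where $|f(s)|^2=e^{-\ell u-2s}F(s-u)$. The squared $S$-norm of this limit is $\|f\|^2+|f(0)|^2/2$, so its surplus is $g(u)$. ∎

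**Lemma 4.2.** *If $\kappa\ge\kappa_0(\gamma)$, then $K:=\int_0^\infty u^{-r}g(u)\,du>0$.*

*Proof.* In this proof the implied constants depend only on $\gamma$. For $|t+u_0|\le\ell/2$ we have $F(t)\le\ell/(4d(t+u_0)^2)$. Hence $\int_0^{2u_0}F(-u)\,du\ge1-1/(2\ell)$. The first term of $g$ therefore contributes at least

$$
\frac\gamma2(2u_0)^{-r}\big(1-O(1/\ell)\big).
$$

The inner integral in the second term is at most $(1-e^{-2\ell})^{-1}$. So that term subtracts at most

$$
\frac{\alpha\,\Gamma(1-r)\,\ell^{r-1}}{1-e^{-2\ell}}=\ell^r\big(1+O(1/\ell)\big).
$$

The logarithm of the ratio of these two quantities is

$$
r\ln\frac d{2\ell^3}-\ln\frac2\gamma+O(1/\ell)=r\ln\ell+O(1/\ell),
$$

which is positive for large $\ell$. ∎

### 4.2. A family of linear programs.

**Theorem 4.3.** *Let $\gamma\in(0,2)$, $\beta>0$ and $0<\mu\le\nu$, with $\kappa\ge\kappa_0(\gamma)$. There is $c>0$, depending only on these parameters, with the following property. For every $m$ and all sufficiently large $N$, there are a linear program (1), matrices $Q_i$ and a point $\omega^0\notin\mathcal W^*$ such that Assumptions 1 and 2 hold, $G$ is symmetric, $\mu I\preceq S_x\preceq\nu I$, and Algorithm 1 satisfies*

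$$
\|v^N\|^2\ge\operatorname{dist}^2\big(0,T(\tilde\omega^N)\big)\ge cN^{-r}\operatorname{dist}^2(\omega^0,\mathcal W^*),\qquad r=\frac{\ln(2/\gamma)}{\ln\kappa-4\ln\ln\kappa}.
$$

*Proof.* We build a run with positive surplus and then cancel the surplus exactly.

*Step 1: superposition.* Let $b_n=\int_0^{\xi_0}\xi^{-r}\sigma(V(\xi,n))\,d\xi$. By Lemmas 4.1 and 4.2 and dominated convergence, $n^{1-r}b_n\to K>0$. Fix $n_0$ such that $b_n>0$ and $b_{n+1}\ge b_n/4$ for $n\ge n_0$.

For $0\le k\le N+1$ put $n(k)=n_0+N+1-k$. For each $\xi$, the vectors $V(\xi,n(k))$ are the residuals of a run. Integrate its $N+2$ surpluses, and also $\|\omega^0\|^2+\|\omega^1\|^2$, against $\xi^{-r}d\xi$ on $[1/N,\xi_0]$. By Carathéodory's theorem, this vector of integrals is a finite nonnegative combination of values of the integrand. It is therefore realized by a finite direct sum of rescaled runs.

The surplus of this sum differs from $b_{n(k)}$ by at most $C_1N^{r-1}$, with $C_1>0$ independent of $N$ and $k$. Since $\|Z\|^2\le C/\xi$, we also have

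$$
\|\omega^0\|^2+\|\omega^1\|^2\le C\int_{1/N}^{\xi_0}\xi^{-r-1}d\xi\le CN^r.\tag{17}
$$

*Step 2: compensation for the truncation.* Add a system (16) with scalar data $S_x=\nu$ and $A=N^{-1/2}$. For large $N$, its matrix $Z$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta=\kappa$ and $|\zeta|^2=N+\nu\beta$. Along a corresponding eigenvector,

$$
\sigma(v^k)=(\gamma\kappa-\alpha)\|v^k\|^2>0,\qquad \|v^{k+1}\|^2=\Big(1-\frac{\alpha(2\kappa-\alpha)}{N+\nu\beta}\Big)\|v^k\|^2.
$$

Scale this run so that its decreasing surplus equals $2C_1N^{r-1}$ at time $N+1$. Then $\|v^0\|^2\le CN^{r-1}$, so (17) is preserved.

Call the combined run $\mathcal R$ and its surplus $g_k$. Since $\frac34\cdot2C_1\ge\frac54C_1$, we have

$$
g_k\ge b_{n(k)}>0\quad(k\le N+1),\qquad g_k\ge\tfrac14g_{k+1}\quad(k\le N),\qquad g_0\le C.\tag{18}
$$

*Step 3: cancellation.* Put $a=\alpha/\mu\ge3$, $\vartheta=(a-1)^{-2}\le1/4$ and $\chi=(a+1)/(a-1)$. Consider a scalar variable $x\ge0$ with cost $\epsilon x$, where $\epsilon\ge0$, a zero column in $A$, and $Q=1/\mu$. Its residual is $v=\min\{x/\mu,\epsilon\}$.

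Start this variable at $x^0=\alpha\epsilon(1-a)^{-j}$. Since $a\le(a-1)^2$, induction gives

$$
v^k=a\epsilon(1-a)^{k-j}\quad(k<j),\qquad v^j=\epsilon,\qquad v^k=0\quad(k>j).
$$

For $k<j$ we have $(v^k)^2=\epsilon^2(\vartheta^{j-k}+\chi\vartheta^{j-k-1})$.

Take one such variable for each $j=0,\dots,N+1$, with costs given by

$$
(\alpha-\gamma\mu)\epsilon_j^2=g_j-\vartheta g_{j+1}\quad(j\le N),\qquad (\alpha-\gamma\mu)\epsilon_{N+1}^2=g_{N+1}.
$$

The right sides are nonnegative by (18). Telescoping gives

$$
(\alpha-\gamma\mu)\sum_{j\ge k}\epsilon_j^2\vartheta^{j-k}=g_k\qquad(k\le N+1).
$$

These variables therefore have total surplus $-g_k-\chi g_{k+1}$ at each time $k\le N$. Their initial squared norm is $\alpha^2g_0/(\alpha-\gamma\mu)\le C$.

Form the direct sum of these variables, the run $\mathcal R$, and a second copy of $\mathcal R$ advanced by one step and multiplied by $\sqrt\chi$. Its surplus vanishes for $0\le k\le N$, and its residuals are nonzero by (18). By induction on $k$, Algorithm 1 generates this run, with $\alpha_k=\alpha$.

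The problem is a linear program with a saddle point at the origin, and $\|\omega^0\|^2\le CN^r$ by (17). On the coordinates of $\mathcal R$ the operator $T$ is single-valued. Hence

$$
\operatorname{dist}^2\big(0,T(\tilde\omega^N)\big)\ge\frac{g_N}{\gamma\nu}\ge\frac{b_{n_0+1}}{\gamma\nu},
$$

and the right side is a positive number independent of $N$. This proves the theorem for one block.

For $m$ blocks, take $m$ identical copies with disjoint constraint rows. Then $A_i^TA_j=0$ for $i\ne j$, so $G$ is block diagonal and the steps are unchanged. ∎

Let $p^*=p^*(\gamma,\mu,\nu,\beta)$ be the supremum of the exponents for which (15) holds on all problems satisfying Assumptions 1 and 2 with $\mu I\preceq S_x\preceq\nu I$. The constant may depend on the exponent and on the parameters listed in Theorem 3.5.

**Corollary 4.4.** *For each $\gamma\in(0,2)$ there is $\kappa_0(\gamma)$ such that (3) holds whenever $\kappa\ge\kappa_0(\gamma)$.*

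*Proof.* Taking $\delta=1/\ln\kappa$ in (8) gives

$$
\frac{\ln(2/\gamma)}p\le\ln\kappa+3\ln\ln\kappa+O(1),
$$

which proves the left inequality. The right one follows from Theorem 4.3, since $\|G^{-1}\|\le\max\{\nu,\beta\}$ in all its examples. ∎

**Remark 3.** Theorem 3.5 cannot be derived from the monotonicity of $T$ alone. Apply Theorem 4.3 with $\mu=\beta=1$ and $\nu=2n-1$ for a large integer $n$. In the resulting examples, $G^{-1}$ has only the eigenvalues $1$ and $2n-1$. An orthogonal change of variables keeps $T$ maximal monotone and turns $G$ into $\operatorname{diag}(I,(2n-1)^{-1}I)$.

This is the correction matrix for the parameters $\mu=\nu=1$ and $\beta=2n-1$, for which $\kappa=1$. With such a matrix, the exponent on problem (1) is at least $p(\gamma,1)$ for every $n$. On general monotone inclusions it tends to zero as $n\to\infty$.

## 5. Conclusion.

Under the hypotheses of [10] and for every $\gamma\in(0,2)$, the last residual of the parallel Gauss-Seidel method decays polynomially, with an exponent controlled by $\gamma$ and the balanced condition number $\kappa$. The best dimension-free exponent is asymptotic to $\ln(2/\gamma)/\ln\kappa$, and linear programs already exhibit this behavior.

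We have not determined the exact exponent for a fixed $\kappa$. For small $\kappa$ the value (8) is conservative, and the rate of [5] is better wherever it applies. Our examples depend on $N$, so they do not exclude faster asymptotic convergence on an individual problem.
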